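\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\hypersetup{hidelinks}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[total={6in,8in}]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{One Sparse Solution of a Max-Plus Equation for All Symmetric Norms, with Application to Convex Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing algorithms for sparse approximate solutions of max-plus equations are tuned to a single $\ell_p$ norm. We show that one solution can serve all symmetric norms. For an equation with $m$ rows under the lateness constraint, we compute in polynomial time a solution with $\log_{1+1/k}\frac{m}{k\delta}+\mathcal{O}(k)$ finite entries. Its error is within a factor $1+\delta$ of the best $k$-sparse error in every symmetric norm at once. For integer data with residuals at most $\Delta$, the choice $\delta=1/\Delta$ removes the loss in error altogether. An unconditional lower bound matches the support size for every $k$, including its leading constant. We apply the result to piecewise-linear convex regression.
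\end{abstract}

\section{Introduction}
Sparse approximation explains a vector of measurements by a few columns of a matrix. In scheduling, mathematical morphology and convex fitting, the columns are combined by maxima and additions, and the model is a \emph{max-plus} equation $\mathbf{A}\boxplus\mathbf{x}=\mathbf{b}$ \cite{Butk10}. Tsiamis and Maragos \cite{TsMa19} studied its sparsest approximate solutions under an $\ell_1$ error budget and the lateness constraint $\mathbf{A}\boxplus\mathbf{x}\le\mathbf{b}$. Tsilivis, Tsiamis and Maragos \cite{TTM20} proved that, for each finite $p$, the $p$-th power of the $\ell_p$ error is a decreasing supermodular function of the support. Through Wolsey's analysis \cite{Wols82} they obtained a greedy algorithm with a data-dependent approximation ratio. When all inputs are integers their bound gives $1+\ln m+p\ln\Delta$, where $m$ is the number of rows and $\Delta$ is the largest residual. It gives nothing for $p=\infty$.

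For one fixed $p$ the problem is a form of non-metric $k$-median, where more is known. Lin and Vitter \cite{LiVi92} and Young \cite{Youn00} obtained logarithmic ratios with a small violation of the budget. Chrobak et al.\ \cite{CKNY08} obtained ratio $\mathcal{O}(\log m)$ with no violation. The best published ratio we know is $1+2\ln(m/k)$, due to Young \cite{Youn25}, where $k$ is the optimal support size.

These algorithms need the error criterion in advance, and they need it to be a sum over the rows. A fitted model, however, is often judged by several criteria, such as its mean error, its worst error and the mean of its worst few errors. The best $k$-sparse solutions for these can be entirely different. Solutions that are good in all norms have been studied for facility location in metric spaces \cite{KuKl06,GoMe06,GGKT08}, where a logarithmic factor more centers gives a constant-factor approximation of every norm. For an arbitrary matrix, the majorization method of those works gives error factor $1+\delta$ by taking the union of optimal supports for $\mathcal{O}(\delta^{-1}\log m)$ different norms. Computing each support by \cite{Youn25} leads to $\mathcal{O}(k\delta^{-1}\log^2m)$ columns.

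We show that the right number is about $k\ln\frac{m}{k\delta}$. Our contributions are as follows.

a) We give a deterministic algorithm that selects at most $(k+\frac12)\ln\frac{m}{k\delta}+\mathcal{O}(k)$ columns and is within $1+\delta$ of every $k$-sparse solution in every symmetric norm (Theorem~\ref{thm:main}, our main result). For integer data and $\delta=1/\Delta$ there is no loss in error. So the factor $p$ in the ratio of \cite{TTM20} disappears, and the same vector serves all $p\in[1,\infty]$.

b) We prove that this size is optimal up to an additive term $\mathcal{O}(k\log\log\frac{m}{k\delta})$, whatever the running time (Theorem~\ref{thm:lower}).

c) At the price of a factor $4$, we obtain one ordering of the columns that serves all norms and all budgets (Proposition~\ref{prop:order}). As a by-product of the main theorem, a single $\ell_p$ budget can be met exactly on arbitrary data with ratio $\ln(m/k)+7$, which halves the leading constant of \cite{Youn25} (Proposition~\ref{prop:ratio}).

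d) We apply the method to convex regression. In fixed dimension it needs no list of candidate slopes (Proposition~\ref{prop:free}).

Several ingredients are borrowed. Threshold functions are a standard proxy for sums of largest entries \cite{OgTa03,ChSw19}. Geometrically decreasing gain targets appear in \cite{BaVo14}. Capping the costs and then repairing a few rows follows \cite{Youn25}, and the doubling in c) follows \cite{CKNY08}. To our knowledge, the selection rule in Definition~\ref{def:step}, its analysis and the matching lower bound are new.

\section{Background Concepts}
We write $\vee$ and $\wedge$ for maximum and minimum, $z_+=z\vee0$ and $J=\{1,\dots,n\}$. Inequalities between vectors are entrywise. In statements about running time, the inputs are rational.

\subsection{Max-plus algebra}
Let $\mathbf{A}\in\mathbb{R}^{m\times n}$, $\mathbf{b}\in\mathbb{R}^m$ and $\mathbf{x}\in(\mathbb{R}\cup\{-\infty\})^n$. The max-plus product is $[\mathbf{A}\boxplus\mathbf{x}]_i=\bigvee_j(a_{ij}+x_j)$, and $\supp(\mathbf{x})$ is the set of indices at which $\mathbf{x}$ is finite. The \emph{principal solution} $\hat{\mathbf{x}}$ and the \emph{residual matrix} $\mathbf{E}=[e_{ij}]$ are given by
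\[
\hat{x}_j=\bigwedge_i(b_i-a_{ij}),\qquad e_{ij}=b_i-a_{ij}-\hat{x}_j\ge0 .
\]
We have $\mathbf{A}\boxplus\mathbf{x}\le\mathbf{b}$ exactly when $\mathbf{x}\le\hat{\mathbf{x}}$. Hence the equation has an exact solution if and only if every row of $\mathbf{E}$ contains a zero. We set $\Delta=\bigvee_{i,j}e_{ij}$. Every non-negative matrix with a row of zeros is a residual matrix, as one sees by taking $\mathbf{A}=-\mathbf{E}$ and $\mathbf{b}=\mathbf{0}$.

\subsection{Supermodularity and symmetric norms}
A set function $F$ is \emph{supermodular} if the gain $F(T)-F(T\cup\{j\})$ does not increase as the set $T\not\ni j$ grows. A norm on $\mathbb{R}^m$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms and the sum $\Top_\ell$ of the $\ell$ largest absolute entries. For $\mathbf{z}\ge\mathbf{0}$ and $\theta\ge0$,
\begin{equation}\label{eq:top}
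\Top_\ell(\mathbf{z})\le\ell\theta+\sum_i(z_i-\theta)_+,
\end{equation}
with equality when $\theta$ is the $\ell$-th largest entry of $\mathbf{z}$.

We use Ky Fan's dominance theorem \cite{MOA11}: if $\mathbf{y},\mathbf{z}\ge\mathbf{0}$ and $\Top_\ell(\mathbf{y})\le\Top_\ell(\mathbf{z})$ for $\ell=1,\dots,m$, then $\|\mathbf{y}\|\le\|\mathbf{z}\|$ for every symmetric norm. In particular, symmetric norms are monotone on non-negative vectors.

\section{Sparse approximate solutions for all symmetric norms}
For a symmetric norm and a budget $\epsilon$, consider the problem
\begin{equation}\label{eq:problem}
\min_{\mathbf{x}}\;|\supp(\mathbf{x})|\quad\text{s.t.}\quad
\|\mathbf{b}-\mathbf{A}\boxplus\mathbf{x}\|\le\epsilon,\quad
\mathbf{A}\boxplus\mathbf{x}\le\mathbf{b}.
\end{equation}
The case of $\ell_p$ with $p<\infty$ is the problem of \cite{TTM20}. Define the error vector $\e(T)$ by $e_i(T)=\bigwedge_{j\in T}e_{ij}$ for $T\ne\emptyset$, and $e_i(\emptyset)=\bigvee_je_{ij}$. As in \cite{TsMa19,TTM20}, only the support has to be chosen.

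\begin{lemma}\label{lem:proj}
Let $T\neq\emptyset$. Every $\mathbf{x}$ with support $T$ and $\mathbf{A}\boxplus\mathbf{x}\le\mathbf{b}$ satisfies $\mathbf{b}-\mathbf{A}\boxplus\mathbf{x}\ge\e(T)$. Equality holds if $\mathbf{x}$ agrees with $\hat{\mathbf{x}}$ on $T$.
\end{lemma}
\begin{proof}
The $i$-th entry of $\mathbf{b}-\mathbf{A}\boxplus\mathbf{x}$ is $\bigwedge_{j\in T}(e_{ij}+\hat{x}_j-x_j)$, and $\mathbf{x}\le\hat{\mathbf{x}}$.
\end{proof}

From now on $\mathbf{E}$ may be any non-negative matrix. We assume $\mathbf{E}\ne\mathbf{0}$, since otherwise any one column has zero error. Fix an integer $1\le k\le m$, and call $S\subseteq J$ a \emph{competitor} if $1\le|S|\le k$.

\begin{definition}
For $\theta\ge0$, the \emph{error above level $\theta$} and the \emph{gain} of column $j$ are
\[
F_\theta(T)=\sum_i(e_i(T)-\theta)_+,\qquad
g_\theta(j\mid T)=F_\theta(T)-F_\theta(T\cup\{j\}).
\]
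A set $T$ has \emph{excess at most $M$} if $F_\theta(T)\le F_\theta(S)+M$ for all $\theta\ge0$ and all competitors $S$.
\end{definition}

The family $F_\theta(T)$ is supermodular jointly in the set and the level, in the following sense.

\begin{theorem}\label{thm:super}
The gain $g_\theta(j\mid T)$ is non-negative, continuous in $\theta$, and non-increasing in both $T$ and $\theta$. Moreover, for all $S,T\subseteq J$,
\begin{equation}\label{eq:sub}
F_\theta(T)-F_\theta(S)\le F_\theta(T)-F_\theta(T\cup S)\le\sum_{j\in S}g_\theta(j\mid T).
\end{equation}
\end{theorem}
\begin{proof}
Since $e_i(T\cup\{j\})=e_i(T)\wedge e_{ij}$, we have
\begin{equation}\label{eq:gain}
g_\theta(j\mid T)=\sum_i\bigl(e_i(T)-(e_{ij}\vee\theta)\bigr)_+ .
\end{equation}
The stated properties can be read off this formula. The first inequality in \eqref{eq:sub} holds because gains are non-negative. The second follows by adding the elements of $S$ one at a time.
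\end{proof}

This contains the supermodularity theorem of \cite{TTM20}, because $\|\e(T)\|_1=F_0(T)$ and
\begin{equation}\label{eq:mix}
\|\e(T)\|_p^p=\int_0^\infty p(p-1)\theta^{p-2}F_\theta(T)\,d\theta\qquad(1<p<\infty).
\end{equation}
The extra information is the monotonicity in $\theta$: progress at one level is also progress at every lower level. We therefore do not look for the largest gain. We prescribe a gain, and look for the column that achieves it at the highest level.

\begin{definition}\label{def:step}
A \emph{step with target $\gamma>0$} finds a pair $(\theta,j)\in[0,\infty)\times J$ with $g_\theta(j\mid T)\ge\gamma$ and $\theta$ as large as possible, and adds $j$ to $T$. This $\theta$ is the \emph{level} of the step. If there is no such pair, $T$ is unchanged and the level is $-\infty$.
\end{definition}

By \eqref{eq:gain}, each gain is piecewise linear in $\theta$, has at most $2m$ breakpoints, and vanishes for large $\theta$. So a step is well defined and takes $\mathcal{O}(nm\log m)$ operations.

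\begin{lemma}\label{lem:step}
If $T$ has excess at most $M>0$, then after a step with target $\frac{M}{k+1}$ it has excess at most $\frac{kM}{k+1}$.
\end{lemma}
\begin{proof}
Let $\gamma=M/(k+1)$, and fix $\theta\ge0$ and a competitor $S$. If $\theta$ is at most the level of the step, then $F_\theta$ drops by at least $\gamma$, by Theorem~\ref{thm:super}. The difference $F_\theta(T)-F_\theta(S)$ is then at most $M-\gamma=k\gamma$. Otherwise every gain at $\theta$ is below $\gamma$. By \eqref{eq:sub} the difference is below $k\gamma$ before the step, and the step does not increase it.
\end{proof}

Thus all levels converge geometrically together, although each has its own best competitor. The initial excess can be as large as $m\Delta$. To remove this dependence on the data, we cap the residuals at a value $R$ and search for the right cap. Let $\Delta_{\min}$ be the least positive entry of $\mathbf{E}$, and let $j(i)$ be a column that minimizes $e_{ij}$ in row $i$.

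\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwProg{Proc}{Procedure}{}{}
\Input{$\mathbf{E}$, an integer $1\le k\le m$, and $0<\delta\le1$}
\Proc{$\mathrm{Trial}(R)$}{
 $T=\emptyset$, $M=mR$\;
 \While{$M>k\delta R/6$}{
  make a step with target $M/(k+1)$ for the capped matrix $[e_{ij}\wedge R]$\;
  $M=kM/(k+1)$\;
 }
 $I=\{i: e_i(T)\ge R\}$\;
 \textbf{if} $|I|>k$ \textbf{then} fail, \textbf{else return} $T\cup\{j(i):i\in I\}$\;
}
\BlankLine
$R=3\Delta$\;
\While{$R>\Delta_{\min}$ and $\mathrm{Trial}(R/2)$ succeeds}{$R=R/2$\;}
$T=\mathrm{Trial}(R)$, $\gamma=\delta R/6$\;
make $2k$ further steps with target $\gamma$ for the matrix $\mathbf{E}$\;
\textbf{return} $T$ (with one arbitrary column added if it is empty)\;
\caption{One support for all symmetric norms}
\label{alg:main}
\end{algorithm}

The scale that the search looks for, and which the algorithm does not know, is
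\[
\tau=\frac1k\min\{\Top_k(\e(S)): S\text{ is a competitor}\}\le\Delta .
\]

\begin{lemma}\label{lem:trial}
Let $R>0$. If $\mathrm{Trial}(R)$ succeeds, its output has excess at most $k\delta R/6$ for the matrix $\mathbf{E}$. It succeeds whenever $R\ge3\tau$.
\end{lemma}
\begin{proof}
Let $F^R_\theta(T)=\sum_i((e_i(T)\wedge R)-\theta)_+$ be the error above $\theta$ for the capped matrix. Considering $\theta\le R$ and $\theta>R$ separately gives the identity
\begin{equation}\label{eq:split}
F_\theta=F^R_\theta+F_{\theta\vee R}.
\end{equation}
For the capped matrix, the empty set has excess at most $mR$. By Lemma~\ref{lem:step}, the set $T$ at the end of the loop satisfies
\begin{equation}\label{eq:capped}
F^R_\theta(T)\le F^R_\theta(S)+k\delta R/6
\end{equation}
for all $\theta\ge0$ and all competitors $S$. So does the output $T'\supseteq T$. In each row, $e_i(T')$ is either below $R$ or equal to the row minimum. Hence $F_{\theta\vee R}(T')\le F_{\theta\vee R}(S)$, and \eqref{eq:split} gives the first claim.

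Now let $R\ge3\tau$ and let $S$ attain $\tau$. The $k$-th largest entry of $\e(S)$ is at most $\tau\le R/3$, so $F^R_{R/3}(S)\le\Top_k(\e(S))\le kR/3$. Each row of $I$ contributes $2R/3$ to $F^R_{R/3}(T)$. By \eqref{eq:capped}, $|I|\cdot2R/3\le kR/3+kR/6$, and so $|I|\le k$.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in time polynomial in the input length and $\log(1/\delta)$. It returns a set $T$ with
\begin{equation}\label{eq:size}
|T|\le\Bigl\lceil\log_{1+1/k}\frac{6m}{k\delta}\Bigr\rceil+3k
\le\Bigl(k+\frac12\Bigr)\ln\frac{m}{k\delta}+\mathcal{O}(k),
\end{equation}
such that the following hold for every $S\subseteq J$ with $1\le|S|\le k$.
\begin{itemize}
\item[(a)] $\|\e(T)\|\le(1+\delta)\|\e(S)\|$ for every symmetric norm.
\item[(b)] If $\mathbf{E}$ has integer entries and $\delta\le1/\Delta$, then $\|\e(T)\|\le\|\e(S)\|$ for every symmetric norm.
\item[(c)] If every row of $\mathbf{E}$ contains a zero, then $\|\e(T)\|_p\le\|\e(S)\|_p$ for every real $p$ with $1\le p\le\frac1{4\delta}$.
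\end{itemize}
\end{theorem}
\begin{proof}
A trial makes $\lceil\log_{1+1/k}\frac{6m}{k\delta}\rceil$ steps and adds at most $k$ more columns. The final steps add at most $2k$. Together with $\ln(1+1/k)\ge1/(k+\frac12)$, this gives \eqref{eq:size}. There are $\mathcal{O}(1+\log(\Delta/\Delta_{\min}))$ trials and all targets have polynomial bit length, so the running time is polynomial.

The initial cap $3\Delta$ succeeds by Lemma~\ref{lem:trial}, and the search only moves to successful caps. Suppose it ends with $R\le\Delta_{\min}$. Then the rows outside $I$ have error zero and the rows of $I$ receive their best columns. So $\e(T)\le\e(S)$ and all claims hold.

Otherwise $\mathrm{Trial}(R/2)$ failed. By Lemma~\ref{lem:trial} we have $R<6\tau$, that is,
\begin{equation}\label{eq:gamma}
\gamma<\delta\tau .
\end{equation}
By the same lemma, the excess is at most $k\gamma$ before the final $2k$ steps, and hence also after them. Let $\theta^*$ be the least level of these steps, possibly $-\infty$. We claim that for $\theta\ge0$,
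\begin{align}
\theta\le\theta^*&\implies F_\theta(T)\le F_\theta(S)-k\gamma,\label{eq:low}\\
\theta>\theta^*&\implies g_\theta(j\mid T)<\gamma\ \text{ for all }j\in J.\label{eq:high}
\end{align}
In the first case, each of the $2k$ steps lowered $F_\theta$ by at least $\gamma$. In the second, all gains at $\theta$ were below $\gamma$ at the step of level $\theta^*$, and they have not increased since.

\emph{(a)} Fix $\ell$ and let $\theta$ be the $\ell$-th largest entry of $\e(S)$, so that $\Top_\ell(\e(S))=\ell\theta+F_\theta(S)$. We have two estimates:
\[
F_\theta(T)\le F_\theta(S)+k\gamma,\qquad F_{\theta+\gamma}(T)\le F_\theta(S).
\]
The first is the bound on the excess. The second follows from \eqref{eq:low} if $\theta\le\theta^*$. If $\theta>\theta^*$, then \eqref{eq:high} and \eqref{eq:gain} for the column $j(i)$ give $e_i(T)<(e_i(S)\vee\theta)+\gamma$, so it holds row by row. Applying \eqref{eq:top} to $\e(T)$ at the levels $\theta$ and $\theta+\gamma$ yields
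\[
\Top_\ell(\e(T))\le\Top_\ell(\e(S))+(k\wedge\ell)\gamma .
\]
The definition of $\tau$ implies $\Top_\ell(\e(S))\ge(k\wedge\ell)\tau$. With \eqref{eq:gamma} we get $\Top_\ell(\e(T))\le(1+\delta)\Top_\ell(\e(S))$ for every $\ell$, and Ky Fan's theorem gives (a).

\emph{(b)} Take $\ell$ and $\theta$ as in (a). Now $\theta$ is an integer and $\gamma<\delta\Delta\le1$. If $\theta>\theta^*$, the gains in \eqref{eq:high} are integers below $1$, so they vanish and \eqref{eq:sub} gives $F_\theta(T)\le F_\theta(S)$. If $\theta\le\theta^*$, the same inequality follows from \eqref{eq:low}. By \eqref{eq:top}, $\Top_\ell(\e(T))\le\Top_\ell(\e(S))$ for every $\ell$, which gives (b).

\emph{(c)} Put $D(\theta)=F_\theta(T)-F_\theta(S)$ and $\rho=\|\e(T)\|_\infty$. If $D\le0$ everywhere, we are done by \eqref{eq:top} and Ky Fan's theorem. So suppose that $D(\theta_0)>0$, which forces $\theta^*<\theta_0<\rho$.

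We first show that $\rho$ is large compared with $\gamma$. Since $e_i(T\cup S)\le e_i(S)\wedge\rho$, identity \eqref{eq:split} with cap $\rho$ gives $F_{\theta_0}(T\cup S)\le F_{\theta_0}(S)-F_\rho(S)$. By \eqref{eq:high}, \eqref{eq:sub} and \eqref{eq:top},
\[
k\gamma>F_{\theta_0}(T)-F_{\theta_0}(T\cup S)>F_\rho(S)\ge\Top_k(\e(S))-k\rho\ge k(\tau-\rho).
\]
Set $\sigma=\rho-\gamma$. Since $\tau>\gamma/\delta\ge4p\gamma$, we obtain $\sigma>\tau-2\gamma>2p\gamma$.

A row with error $\rho$ has a zero in some column, and that column has gain at least $\gamma$ at level $\sigma$. By \eqref{eq:high}, $\sigma\le\theta^*$. Therefore $D\le-k\gamma$ on $[0,\sigma]$, while $D\le k\gamma$ on $[\sigma,\rho]$ and $D\le0$ on $[\rho,\infty)$. For $p=1$ the claim follows from $D(0)<0$. For $p>1$, formula \eqref{eq:mix} gives
\[
\|\e(T)\|_p^p-\|\e(S)\|_p^p\le k\gamma p\,(\rho^{p-1}-2\sigma^{p-1})<0,
\]
because $(\rho/\sigma)^{p-1}\le(1+\frac1{2p})^p<2$.
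\end{proof}

Integer $\mathbf{A}$ and $\mathbf{b}$ give an integer $\mathbf{E}$, so (b) applies to them. Part (c) applies to every exactly solvable equation. We now deduce approximation ratios for problem \eqref{eq:problem}, assuming that inequalities $\|\mathbf{z}\|\le t$ can be tested in polynomial time.

\begin{proposition}\label{prop:ratio}
Suppose that problem \eqref{eq:problem} is feasible, with optimal value $k^*$. In each case below, a support $T$ with the stated properties can be found in polynomial time.
\begin{itemize}
\item[(i)] For any symmetric norm and $0<\delta\le1$: $\|\e(T)\|\le(1+\delta)\epsilon$ and $|T|/k^*\le\ln\frac{m}{k^*\delta}+5.5$.
\item[(ii)] For any symmetric norm and integer data: $\|\e(T)\|\le\epsilon$ and $|T|/k^*\le\ln\frac{m\Delta}{k^*}+5.5$.
\item[(iii)] For $\ell_p$ with a fixed integer $p\ge1$: $\|\e(T)\|_p\le\epsilon$ and $|T|/k^*\le\ln\frac{m}{k^*}+7$.
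\end{itemize}
\end{proposition}
\begin{proof}
The columns $j(1),\dots,j(m)$ show that $k^*\le m$. Testing all single columns settles the case $k^*=1$, so let $k^*\ge2$. For every $j_0\in J$ and $1\le k<m$, run Algorithm~\ref{alg:main} on the matrix $e'_{ij}=e_{ij}\wedge e_{ij_0}$ and add $j_0$ to the output. Return the smallest of these sets that meets the required error bound.

Let $T^*$ be optimal, and consider a run with $j_0\in T^*$ and $k=k^*-1$. We have $\e'(U)=\e(U\cup\{j_0\})$ for nonempty $U$, and $T^*\setminus\{j_0\}$ is a competitor. By Theorem~\ref{thm:main}(a), this run meets the error bound in (i). Since $1/\ln(1+1/k)\le k^*$ and $k\ge k^*/2$, its size is at most
\[
2+k^*\ln\frac{12m}{k^*\delta}+3(k^*-1)\le k^*\Bigl(\ln\frac{m}{k^*\delta}+5.5\Bigr).
\]
For (ii), take $\delta=1/\Delta$ and use part (b). For (iii), run the algorithm with $\delta=1/4$ on the matrix with entries $(e'_{ij})^p-\bigwedge_{j'}(e'_{ij'})^p$. It has a zero in every row, and its $\ell_1$ error on $U$ differs from $\|\e'(U)\|_p^p$ by a constant. Part (c) with exponent $1$ applies, and $\ln4+5.5<7$.
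\end{proof}

The coefficient of $\ln m$ cannot be lowered unless $\mathcal{P}=\mathcal{NP}$. Indeed, $0/1$ matrices with $\epsilon=0$ encode Set Cover, which is $\mathcal{NP}$-hard to approximate within $(1-\eta)\ln m$ for every $\eta>0$ \cite{DiSt14}.

A convenient feature of the greedy algorithm of \cite{TTM20} is that its supports are nested as the budget shrinks. We can keep this feature.

\begin{proposition}\label{prop:order}
Given $\mathbf{E}$ and $\delta$, one can order the columns in polynomial time so that, for every $1\le k\le m$, a prefix of length at most $4k\bigl(\ln\frac{m}{k\delta}+7\bigr)$ satisfies (a)--(c) of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
List the outputs of Algorithm~\ref{alg:main} for $k_r=2^r-1\le m$, $r=1,2,\dots$, then the columns $j(1),\dots,j(m)$, then all others, skipping repetitions. Properties (a)--(c) survive the addition of columns.

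Given $k$, choose $s$ with $2^{s-1}\le k\le 2^s-1$, and put $L=\ln\frac{m}{k\delta}\ge0$. For $r\le s$ we have $k/k_r\le2^{s-r+1}$. By \eqref{eq:size}, the $r$-th output has at most $2^r\bigl(L+\ln6+3+(s-r+1)\ln2\bigr)$ columns. If $2^s-1>m$, the block $j(1),\dots,j(m)$ plays the role of the $s$-th output and obeys the same bound. The sum over $r\le s$ is at most $2^{s+1}(L+\ln6+3+2\ln2)\le4k(L+7)$.
\end{proof}

\subsection{Lower bounds on the support size}
The base $1+1/k$ in \eqref{eq:size} and the argument of the logarithm are both forced. In the next theorem, $\alpha$ controls the accuracy and $\beta$ the number of rows.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $\alpha,\beta\ge0$ be integers with $r=\alpha+\beta\ge1$, and let $\delta=2^{-\alpha}/(8r^5)$. There is an equation with integer data, with $2^\beta\le m/k\le3r^32^\beta$ and $2^\alpha\le\Delta\le2r^32^\alpha$, in which every support $T$ that satisfies Theorem~\ref{thm:main}(a) for all competitors has
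\[
|T|\ge\log_{1+1/k}\frac{X}{192(\log_2X)^8},
\]
both for $X=\frac{m}{k\delta}$ and for $X=\frac{m\Delta}{k}$.
\end{theorem}
\begin{proof}
Let $\lambda=1+1/r$. Define integers $z_{ur+v}=2^u(r+v)$ for $u\ge0$ and $0\le v<r$, so that $z_s<z_{s+1}\le\lambda z_s$. For $s=0,\dots,r^2$ set
\[
h_s=z_{s\wedge\alpha r},\qquad \mu_s=z_{(s-\alpha r)_+},\qquad w_s=\mu_sh_s,\qquad v_s=\sum_{t=s}^{r^2}h_t .
\]
Then $r\le h_s\le2^\alpha r$ and $r\le\mu_s\le2^\beta r$, with both upper bounds attained at $s=r^2$. Also $w_{s+1}\le\lambda w_s$ and $w_{r^2}=2^rw_0$.

The matrix has one group of $k$ columns for each $s$. Each column of group $s$ owns $\mu_s$ rows. Such a row has the entry $v_s-h_s$ in the column that owns it and $v_s$ in all other columns. We append one row of zeros. Thus $m=1+k\sum_s\mu_s$ and $\Delta=v_0$, and both lie in the stated ranges.

Let $\ell_s$ be the number of rows owned by groups $0,\dots,s$. For any nonempty $T$, these rows have error at least $v_s-h_s$, and all others have error at most $v_s-h_s$. Give each column of group $t$ the weight $w_t$, and let $W_s(T)$ be the weight of the columns of $T$ in groups $0,\dots,s$. Then
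\[
\Top_{\ell_s}(\e(T))=C_s-W_s(T),\qquad
C_s=k\sum_{t\le s}\mu_tv_t\le2kr^2\mu_s\Delta\le4r^42^\alpha kw_s .
\]
Suppose that $T$ satisfies (a), and take group $s$ as the competitor in the norm $\Top_{\ell_s}$. This gives $C_s-W_s(T)\le(1+\delta)(C_s-kw_s)$. Hence, for every $s$,
\begin{equation}\label{eq:W}
W_s(T)\ge kw_s-\delta C_s\ge\Bigl(1-\frac1{2r}\Bigr)kw_s\ge kw_s/\lambda .
\end{equation}

Now add up the weights of the columns of $T$ in the order of their groups. After group $0$ the total is at most $kw_0$. At the end it is at least $k2^rw_0/\lambda\ge2^{r-1}kw_0$. Just before a column of a group $s\ge1$ is added, \eqref{eq:W} shows that the total is at least $W_{s-1}(T)\ge kw_s/\lambda^2$. So this column multiplies the total by at most $1+\lambda^2/k\le(1+1/k)^{\lambda^2}$. Using $\lambda^{-2}\ge1-2/r$, we conclude that
\[
|T|\ge\lambda^{-2}\log_{1+1/k}2^{r-1}\ge\log_{1+1/k}2^{r-3}.
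\]
Both values of $X$ satisfy $2^r\le X\le24r^82^r$, so $2^{r-3}\ge X/(192(\log_2X)^8)$.
\end{proof}

The conclusion of (b) implies that of (a), so the theorem shows that both parts are sharp. The dependence on $\Delta$ in (b) remains necessary if only $\ell_p$ norms are of interest.

\begin{example}
Let $q\ge2$ and $H=16^q$. For $i=1,\dots,q$, let row $i$ have the entry $H-16^i$ in column $i$ and $H-16^{i-1}$ in the other $q-1$ columns. Append a row of zeros. Including column $i$ in a support lowers $\|\e\|_p^p$ by $(H-16^{i-1})^p-(H-16^i)^p$. These savings telescope to less than $H^p$. For $p=4\cdot16^{q-i}$, column $i$ alone saves at least $(\frac34-\exp(-4))H^p>H^p/2$. So every support that omits $i$ is worse than $\{i\}$ for this $p$. Matching the best single column for all $p$ therefore takes all $q=m-1\ge\log_{16}\Delta$ columns.
\end{example}

Even for one prescribed symmetric norm, we cannot expect an exact budget together with a ratio polylogarithmic in $m$ alone.

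\begin{proposition}
Assume the Exponential Time Hypothesis. For some constant $c'$, no polynomial-time algorithm approximates problem \eqref{eq:problem} within $m^{1/(\log\log m)^{c'}}$ when the norm is part of the input. This holds for integer data and norms $\sum_\ell\omega_\ell|z|_{(\ell)}$ with explicit weights $\omega_1\ge\dots\ge\omega_m\ge0$, where $|z|_{(\ell)}$ is the $\ell$-th largest absolute entry.
\end{proposition}
\begin{proof}
Manurangsi \cite{Manu17} proved the following under the same hypothesis, for some $c>0$. No polynomial-time algorithm distinguishes $N$-vertex graphs with a $\kappa$-clique from those in which every $\kappa$-vertex subgraph has density at most $N^{-1/(\log\log N)^c}$.

Take such a graph with edges $1,\dots,q$, where we may assume $q\ge\binom\kappa2\ge1$. Set $B=q+1$ and $v_s=\sum_{t=s}^qB^t$. The columns are the vertices. Edge $s$ gives one row for each of its endpoints, with the entry $v_s-B^s$ in that endpoint's column and $v_s$ elsewhere. Pad with rows of zeros until $m=N^2$. Let $\omega_{2s-1}=B^{-s}$ and $\omega_{2s}=B^{-s-1}$ for $s\le q$, and let the remaining weights be zero.

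The rows of edge $s$ occupy positions $2s-1$ and $2s$ in sorted order. Hence, for an explicit constant $C$,
\[
\|\e(T)\|=C-\#\{\text{edges inside }T\}-B^{-1}\#\{\text{edges meeting }T\}.
\]
The last term has absolute value below $1$. So with $\epsilon=C-\binom\kappa2$, a support is feasible exactly when it contains at least $\binom\kappa2$ edges. A $\kappa$-clique is feasible. Conversely, in a feasible support of size at most $\varrho\kappa$, a random $\kappa$-subset has expected density at least $1/(2\varrho^2)$. For $\varrho=m^{1/(\log\log m)^{c+1}}$ and large $N$, this exceeds $N^{-1/(\log\log N)^c}$. A $\varrho$-approximation would thus distinguish the two cases.
\end{proof}

\section{Applications in convex regression}
Let $(\mathbf{u}_i,f_i)\in\mathbb{R}^d\times\mathbb{R}$, $i=1,\dots,m$, be data, and let $\mathbf{s}_1,\dots,\mathbf{s}_n$ be candidate slopes. Following \cite{TTM20}, we fit a function $h(\mathbf{u})=\bigvee_j(\mathbf{s}_j^\intercal\mathbf{u}+x_j)$ through the equation with $a_{ij}=\mathbf{s}_j^\intercal\mathbf{u}_i$ and $b_i=f_i$. The support of $\mathbf{x}$ lists the affine pieces in use. Call a maximum $h$ of affine functions a \emph{lower fit} if its residual vector $\mathbf{r}(h)=[f_i-h(\mathbf{u}_i)]$ is non-negative.

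Theorem~\ref{thm:main} gives one lower fit with $(k+\frac12)\ln\frac{m}{k\delta}+\mathcal{O}(k)$ pieces that competes, in every symmetric norm, with all $k$-piece lower fits on the same slopes. Proposition~\ref{prop:order} ranks the pieces once, so the norm and the tolerance can both be chosen afterwards.

\begin{example}
Suppose that $f_i=f(\mathbf{u}_i)$ for a convex $f$, and that the slopes include a subgradient of $f$ at each sample. The supporting hyperplane at $\mathbf{u}_i$ gives a zero in row $i$ of $\mathbf{E}$, so Theorem~\ref{thm:main}(c) applies. For any $P\ge1$, a single fit with $(k+\frac12)\ln(mP/k)+\mathcal{O}(k)$ pieces is then at least as accurate as every $k$-piece lower fit on these slopes, for all $p\in[1,P]$.
\end{example}

\begin{example}
Without the lateness constraint, the least $\ell_\infty$ error on a support $T$ is $\|\e(T)\|_\infty/2$. It is attained by raising the lower fit by that amount \cite[Lemma~2]{TTM20}. Therefore our fit, once raised, is within $1+\delta$ in $\ell_\infty$ of every $k$-piece fit on the same slopes, whether or not that fit lies below the data.
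\end{example}

The bound \eqref{eq:size} does not involve $n$. This allows us to drop the list of slopes.

\begin{proposition}\label{prop:free}
Fix $d$. Given the data, $1\le k\le m$ and $\delta,\eta\in(0,1]$, one can compute a lower fit $h$ whose number of pieces obeys \eqref{eq:size} and which satisfies
\[
\|\mathbf{r}(h)\|\le(1+\delta)\|\mathbf{r}(h^*)\|+\eta\|\mathbf{1}\|
\]
for every symmetric norm and every lower fit $h^*$ with at most $k$ pieces of arbitrary slopes. The time is polynomial in the input length and $\log\frac1{\delta\eta}$.
\end{proposition}
\begin{proof}
Take as columns all pairs $(\mathbf{s},x)\in\mathbb{R}^{d+1}$ whose residuals $r_i=f_i-\mathbf{s}^\intercal\mathbf{u}_i-x$ are non-negative, and put $e_i(\emptyset)=+\infty$. Capped errors are finite, and so are all errors after a successful trial. In Algorithm~\ref{alg:main}, replace $\Delta_{\min}$ by $\eta$ and $\Delta$ by $1+\bigvee_if_i-\bigwedge_if_i$. The latter exceeds $\tau$, as the constant fit shows. The minimum defining $\tau$ is attained, since it is a linear program once the samples are assigned to pieces. Each $j(i)$ is also found by a linear program.

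Consider a step, and let $z_i$ be the current errors, capped if we are in a trial. By \eqref{eq:gain}, the gain is $\sum_i(z_i-(r_i\vee\theta))_+$. Capping $r_i$ has no effect on it, because $z_i\le R$ in a trial. The $3m$ hyperplanes $r_i=\theta$, $r_i=z_i$ and $\theta=z_i$ divide the $(\mathbf{s},x,\theta)$-space into $\mathcal{O}(m^{d+2})$ cells, and the gain is affine on each closed cell. A step therefore amounts to one linear program per cell, with $\theta$ bounded by $\bigvee_iz_i$. The values $z_i$ and the target occur only in the right-hand sides. If we take basic solutions and keep a common denominator, each step adds only polynomially many bits to the numbers involved.

Lemmas~\ref{lem:step} and~\ref{lem:trial} now apply unchanged. If the search ends at a failed trial, the proof of Theorem~\ref{thm:main}(a) gives the claim. Otherwise $R\le\eta$, and each residual of $h$ is either below $\eta$ or as small as possible. Then $\mathbf{r}(h)\le\mathbf{r}(h^*)+\eta\mathbf{1}$, and the claim follows again.
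\end{proof}

\section{Conclusions and Future Work}
The error of a sparse max-plus solution is supermodular jointly in the support and in the level above which it is measured. This lets one support match all $k$-sparse solutions in all symmetric norms. We determined the worst-case size of such a support up to a doubly logarithmic term, and attained it in polynomial time.

Two constants remain open. We have not shown that the factor $4$ for a single ordering is necessary. For one prescribed norm, we also do not know whether the term $\ln(1/\delta)$ in Proposition~\ref{prop:ratio} can be reduced, since Theorem~\ref{thm:lower} uses many norms at once. Apart from the $\ell_\infty$ case, all our guarantees assume the lateness constraint.

\end{document}
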